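# Sharp logarithmic regret for minimum-distance estimation of Poisson sums over convex classes of priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Favaro, Fortini and Jana (2026) estimate sums over $n$ Poisson units by fitting the prior to $m$ training counts, possibly coarsened at a level $T$, by minimum distance over a convex class. Their regret bounds exceed $n/m$ by logarithmic factors, and they ask whether this gap is an artifact of the proofs. We determine how much of it can be removed.

For the total-intensity sum with a fixed threshold, under their nondegeneracy condition and for every distance they allow, the worst regret over convex classes has order $(n/m)\min\{T,\log m/\log\log m\}$ under compact support and $(n/m)\min\{T,\log m\}$ under subexponential tails. One class and one prior attain this order for all large $m$ and $T$.

For uncoarsened maximum likelihood and minimum Hellinger distance we also find the constant. When $m=n$, the worst regret over classes containing the true prior is asymptotically $D_n/4$ times that of Robbins's "$u,v$" estimate. Here $D_n=\log n/\log\log n$ for classes on $[0,h]$ and a prior dominating a multiple of the uniform law, and $D_n=\log n/(2\operatorname{arsinh}s^{-1/2})$ for $s$-subexponential classes and the exponential prior with mean $s$. For these two procedures, compact support and a positive threshold, a Baire-typical convex class incurs this loss at some of its members along a subsequence. The compact-support bound for the above-average sum under stability conditions is sharp as well.

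## 1 Introduction

### 1.1 Problem setting

Let $\theta_1,\dots,\theta_n$ be i.i.d. from an unknown distribution $G$ on $\mathbb R_+$. Given these intensities, let the $X_i$ be independent Poisson counts with means $\theta_i$, and write $f_G$ for their marginal probability mass function. The target is $S_n=\sum_{i\le n}u(X_i,\theta_i)$, and its oracle Bayes estimate is
$$\hat S_n(G)=\sum_{i=1}^nu_G(X_i),\qquad u_G(x)=\mathbb E_G[u(X,\theta)\mid X=x].$$
The *total-intensity sum* has $u(x,\theta)=\theta I(x\le\kappa)$, and the *above-average sum* has $u(x,\theta)=I(x>\theta)$. The regret of an estimate $\hat S$ is $n^{-1}\mathbb E_G(\hat S-\hat S_n(G))^2$.

### 1.2 Background on minimum-distance empirical Bayes

Robbins (1988) introduced the "$u,v$" estimates of such sums, and Zhang (2005) proved their efficiency. Favaro, Fortini and Jana (2026), hereafter FFJ, study instead $\hat S_n(\hat G)$, where $\hat G$ is a minimum-distance estimate in the sense of Jana, Polyanskiy and Wu (2025). They compute $\hat G$ from $m$ independent training counts, over an arbitrary convex and weakly closed class that satisfies a nondegeneracy condition.

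For the total-intensity sum, their Theorem 4.2 bounds the regret by a multiple of $n\log m/(m\log\log m)$ under compact support and of $n(\log m)^3/m$ under subexponential tails. Their minimax lower bound has order $n/(m+n)$. Coarsening the counts at a fixed level removes the logarithm from their compact-support bound. In their Section 7 they ask whether the remaining gap is intrinsic or due to the analysis.

Earlier results suggest the second answer. For maximum likelihood without constraints beyond a support bound, fixed probabilities $f_G(x)$ are estimated at the parametric rate for certain priors with infinite support (Lambert and Tierney, 1984) and for finitely supported priors (Zhang and Volgushev, 2026). The latter paper also shows that, for other priors, an estimate whose likelihood merely exceeds that of the truth can miss the parametric rate in $\chi^2$ divergence. That result concerns neither exact maximizers nor a fixed functional.

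Constrained estimators are known to fail in large models; see Birgé and Massart (1993), Chatterjee (2014), and Lee (1988) for a single coordinate under a growing number of order restrictions. We borrow a fact from that literature: the projection of Gaussian noise on a high-dimensional circular cone has a large component along the axis (Amelunxen et al., 2014; Wei, Wainwright and Guntuboyina, 2019). We also use Laguerre perturbations of a gamma prior, following Polyanskiy and Wu (2021), and orthogonal-polynomial inversion of Poisson mixtures, as in Hengartner (1997) and Roueff and Rydén (2005). Category arguments for convex sets go back to Klee (1959).

### 1.3 Preview of the results

Under the hypotheses of FFJ, a logarithmic loss is intrinsic to the minimum-distance method, although it is not intrinsic to the estimation problem.

Our first result gives the exact order of the worst regret over convex classes, for a fixed threshold, every allowed distance and all large coarsening levels. The compact-support bounds of FFJ cannot be improved. Their subexponential bounds can be improved by a factor $(\log m)^2$ and no more. Thus coarsening can reduce the true order of the regret.

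Our second result gives the leading constant for maximum likelihood and minimum Hellinger distance, at the priors specified in Section 2.2. The least favorable class is cut out by one explicit inequality and does not depend on the sample sizes. On this class the uncoarsened estimate of $S_n/n$ is not $\sqrt n$-consistent when $m=n$.

We then show, for these two uncoarsened procedures, compact support and $\kappa\ge1$, that the loss occurs along a subsequence for most convex classes in the sense of Baire category. Even assuming a full tangent space improves the bound only by a factor that may tend to zero arbitrarily slowly. Finally, the construction applies to the above-average sum within the compact-support stability conditions of FFJ.

### 1.4 Organization of the paper

Section 2 defines the procedures and the least favorable classes. Sections 3 and 4 treat the two sums, and Section 5 states the limits of the results. All proofs are in the appendices.

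## 2 Minimum-distance estimation over convex classes

### 2.1 Regular and coarsened estimates

Let $\hat p$ be the empirical distribution of the training sample. For a probability mass function $p$, let $p^{(T)}$ be obtained by merging all values above $T$ into one cell, with $p^{(\infty)}=p$. Given a class $\mathcal C$, let
$$\hat G\in\operatorname*{argmin}_{G\in\mathcal C}d\big(\hat p^{(T)}\,\|\,f_G^{(T)}\big),\qquad \operatorname{Reg}(\mathcal C,G)=\frac1n\mathbb E_G\big(\hat S_n(\hat G)-\hat S_n(G)\big)^2 .$$
The case $T=\infty$ is the *regular* procedure. All results hold for every choice of minimizer.

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\sum(p-q)^2/q$. We call $d$ *admissible* if it satisfies Assumptions 2.1–2.2 of FFJ. These require $d(p\|q)=t(p)+\sum_x\ell(p(x),q(x))$, where $\ell(0,\cdot)=0$ and $\ell(\alpha,\cdot)$ is strictly decreasing and strictly convex for $\alpha>0$, and
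$$c_1H^2\le d\le c_2\chi^2\tag{1}$$
for positive constants $c_1,c_2$. Examples are the Kullback–Leibler divergence $\mathrm{KL}$, which gives maximum likelihood, $H^2$ and $\chi^2$.

Let $\mathcal P[0,h]$ be the set of distributions on $[0,h]$, and let $\mathsf{SubE}(s)$ consist of those $G$ with $G((t,\infty))\le2e^{-t/s}$ for all $t>0$. We use the following result of FFJ (Theorem 2.1 and Lemmas 2.1–2.2). If $d$ is admissible and $\mathcal C$ is a convex, weakly closed subset of one of these sets, then $\hat G$ exists. Moreover, for $G\in\mathcal C$, $1\le T\le\infty$ and large $m$,
$$\mathbb E_GH^2\big(f^{(T)}_{\hat G},f^{(T)}_G\big)\le\frac Cm\begin{cases}\min\{T,\log m/\log\log m\},&\mathcal C\subset\mathcal P[0,h],\\ \min\{T,\log m\},&\mathcal C\subset\mathsf{SubE}(s),\end{cases}\tag{2}$$
where $C$ depends only on $c_1,c_2$ and on $h$ or $s$.

### 2.2 Three settings

Each setting consists of a sum, a convex and weakly compact set $\mathcal G$, a prior $G^*\in\mathcal G$ and an effective dimension $D_m$. We write $f=f_{G^*}$. The parameters $\kappa,h,s$ and $b_0>0$ are fixed.

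**(I) Total intensity, compact support.** Let $\mathcal G=\{G\in\mathcal P[0,h]:\min_{x\le\kappa}f_G(x)\ge b_0\}$. The prior satisfies $G^*\ge c\,\mathrm{Unif}[0,h]$ as measures, for some $c>0$, and $\min_{x\le\kappa}f(x)>b_0$. Put $D_m=\log m/\log\log m$.

**(II) Total intensity, subexponential tails.** Let $\mathcal G=\{G\in\mathsf{SubE}(s):\min_{x\le\kappa}f_G(x)\ge b_0\}$. The prior $G^*$ is exponential with mean $s$, and $\min_{x\le\kappa}f(x)>b_0$. Put
$$D_m=\frac{\log m}{2\operatorname{arsinh}(s^{-1/2})}.$$

**(III) Above average.** Let $h>1$ and $G^*=\mathrm{Unif}[0,h]$. The set $\mathcal G$ consists of the distributions on $[0,h]$ whose density equals $1/h$ on $(1,h]$ and lies between $1/(2h)$ and $3/(2h)$ on $[0,1]$. Put $D_m=\log m/\log\log m$.

A *feasible class* is a nonempty, convex and weakly closed subset of $\mathcal G$. The constraint involving $b_0$ is Assumption 4.1 of FFJ. Hence in (I) and (II) the feasible classes are exactly those covered by their Theorems 4.2–4.3.

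### 2.3 The least favorable classes

Define the finitely supported function
$$e_G(x)=\begin{cases}xI(x\le\kappa+1)-u_G(x)&\text{in (I) and (II)},\\ I(x\ge1)-u_G(x)&\text{in (III)},\end{cases}$$
and put $\sigma^2(G)=\operatorname{Var}_Ge_G(X)$, $e=e_{G^*}$ and $\sigma=\sigma(G^*)>0$.

For the total-intensity sum, $u_G(x)=I(x\le\kappa)(x+1)f_G(x+1)/f_G(x)$, so $\mathbb E_Ge_G(X)=0$. The "$u,v$" estimate $\sum_iX_iI(X_i\le\kappa+1)$ differs from the oracle by $\sum_ie_G(X_i)$. Its regret is therefore exactly $\sigma^2(G)$, which is bounded on $\mathcal G$.

For $\Lambda>1$, let
$$\mathcal C_\Lambda=\Big\{G\in\mathcal G:\ \sqrt{\chi^2(f_G\|f)}\le\frac\Lambda\sigma\sum_xe(x)\big(f_G(x)-f(x)\big)\Big\}.\tag{3}$$
The left side of the inequality is convex in $G$, and weakly lower semicontinuous by Fatou's lemma. The right side is affine and weakly continuous. Thus $\mathcal C_\Lambda$ is feasible and contains $G^*$.

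In this class, any departure from $f$ changes the estimated sum proportionally, and always upward. An estimate that fits the sampling noise in many cells must therefore be biased.

## 3 Sharp regret bounds for the total-intensity sum

### 3.1 The exact order for every distance

**Theorem 3.1.** *Let $d$ be admissible.*

*(a) In settings (I) and (II) there are $C,m_0$ such that*
$$\operatorname{Reg}(\mathcal C,G)\le C\,\frac nm\min\{T,D_m\}$$
*for every feasible $\mathcal C$, every $G\in\mathcal C$, and all $n\ge1$, $m\ge m_0$ and $\kappa+1\le T\le\infty$.*

*(b) There are $\Lambda$ and $s_0>0$, depending only on $c_2/c_1$, with the following property. In setting (I), and in setting (II) with $s\le s_0$, there are $c>0$ and $m_0$ such that*
$$\operatorname{Reg}(\mathcal C_\Lambda,G^*)\ge c\,\frac nm\min\{T,D_m\}$$
*for all $n\ge1$, $m\ge m_0$ and $m_0\le T\le\infty$.*

See Appendix B.1 for the proof. Since $\mathsf{SubE}(s')\subset\mathsf{SubE}(s)$ for $s'\le s$, part (b) gives an example inside every $\mathsf{SubE}(s)$, for a suitable $b_0$.

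Part (a) follows quickly from (2), and removes a factor $(\log m)^2$ from Theorems 4.2(b) and 4.3(b) of FFJ. Part (b) shows that nothing more can be removed. It also shows that their Theorems 4.2(a) and 4.3(a) have the right dependence on $n$, $m$ and $T$.

The loss is due to the procedure. On every feasible class, the level $T=\kappa+1$ has regret $O(n/m)$ and the "$u,v$" estimate has regret $O(1)$.

### 3.2 Exact constants

**Theorem 3.2.** *Let $d$ be $\mathrm{KL}$ or $H^2$, and let $m,n\to\infty$. In setting (I), let $T\to\infty$ at any speed, with $T=\infty$ allowed. In setting (II), let $T=\infty$ and let $s>0$ be arbitrary. Put $D=\min\{T,D_m\}$. Then*
$$\sup_{\mathcal C\ni G^*}\operatorname{Reg}(\mathcal C,G^*)\ \sim\ \operatorname{Reg}(\mathcal C_{\sqrt2},G^*)\ \sim\ \frac{\sigma^2}4\,\frac{nD}m,$$
*where the supremum is over feasible classes. For the class $\mathcal C_{\sqrt2}$, under $G^*$,*
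$$\frac{\hat S_n(\hat G)-\hat S_n(G^*)}{n\sqrt{D/m}}\ \xrightarrow{\ \mathbb P\ }\ \frac\sigma2 .$$

See Appendix B.2 for the proof. Since $S_n-\hat S_n(G^*)=O_{\mathbb P}(\sqrt n)$, for $m=n$ the estimate exceeds $S_n$ by $(\sigma/2+o_{\mathbb P}(1))\sqrt{nD}$. Any prediction interval of length $O_{\mathbb P}(\sqrt n)$ centered at the estimate then has coverage tending to zero.

The constant has a geometric explanation. The part of the noise that Poisson mixtures can fit has length about $\sqrt{D/m}$ and is almost orthogonal to $e$. Its projection on a convex set containing the origin lies in the ball having the noise vector as a diameter. The component along $e$ is therefore at most about $\frac12\sqrt{D/m}$, and a circular cone of half-angle $\pi/4$ attains this value.

### 3.3 Typical classes

In this subsection, $d$ is $\mathrm{KL}$ or $H^2$, $T=\infty$, $m=n$ and $\kappa\ge1$. We write $\operatorname{Reg}_n$ for the regret. The set $\mathcal G$ is that of (I), with $b_0<\min_{x\le\kappa}f_{\mathrm{Unif}[0,h]}(x)$.

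Let $\mathfrak K$ be the set of feasible classes, with the Hausdorff metric induced by the Wasserstein distance $W_1$. It is a compact metric space. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3.3.** *Under these conditions, for all $\mathcal C$ in a residual subset of $\mathfrak K$,*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal C}\ \frac{\operatorname{Reg}_n(\mathcal C,G)}{\sigma^2(G)\,D_n}\ge\frac14 .$$

See Appendix B.3 for the proof. The normalization is nondegenerate, since $\sigma^2(G)\ge f_G(1)^2/f_G(0)\ge b_0^2$.

In (3) the truth is a vertex of the class, so one might hope to remove the loss by excluding boundary points. Fix $G^*$ as in (I), and let $\mathfrak K^*$ be the compact space of feasible classes containing it. Call $\mathcal C\in\mathfrak K^*$ *saturated* if the cone $\{t(f_G/f-1):t\ge0,\ G\in\mathcal C\}$ is dense among the mean-zero functions in $L^2(f)$. Such a class has a full tangent space: it places no first-order restriction on the law of the counts.

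**Theorem 3.4.** *Under the conditions of this subsection:*

*(a) Every saturated class satisfies $\operatorname{Reg}_n(\mathcal C,G^*)=o(D_n)$.*

*(b) For every positive sequence $\eta_n\to0$, all classes in a residual subset of $\mathfrak K^*$ are saturated and satisfy*
$$\limsup_{n\to\infty}\frac{\operatorname{Reg}_n(\mathcal C,G^*)}{\eta_nD_n}=\infty .$$

See Appendix B.4 for the proof.

## 4 Sharp regret bounds for the above-average sum

FFJ bound the regret for the above-average sum under three stability conditions, their Assumptions 5.1–5.3, which we recall in Appendix C. Under compact support, their Theorem 5.2(a) gives the order $n\log m/(m\log\log m)$ for the regular procedure.

**Theorem 4.1.** *In setting (III), every feasible class satisfies the stability conditions of FFJ on the window $\{0,\dots,\lfloor h\rfloor\}$, for all $T\ge\lfloor h\rfloor$. Some estimate has regret at most $1/4$ throughout $\mathcal G$. Nevertheless, all assertions of Theorems 3.1 and 3.2 about setting (I) hold in setting (III), with $\lfloor h\rfloor$ in place of $\kappa+1$.*

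See Appendix C for the proof. The logarithmic factor in Theorem 5.2(a) of FFJ is therefore necessary, even on classes where bounded regret is achievable.

## 5 Concluding remarks

No refinement of the analysis can give the regular procedure a parametric regret bound under the hypotheses of FFJ. Such a bound requires a different procedure, for instance coarsening at a fixed level, or more structure than convexity.

Our lower bounds concern worst-case and typical classes. They make no claim about the single class $\mathcal P[0,h]$, and so do not conflict with Lambert and Tierney (1984). We have not determined the leading constant for the $\chi^2$ distance or for finite $T$ in setting (II), and we have not treated the above-average sum with unbounded support.

## Appendix A. Preliminary lemmas

### A.1 Notation and linearization

This appendix covers all three settings. Unless stated otherwise, data are generated under $G^*$, and limits are taken along an arbitrary sequence with $m,T\to\infty$. Constants $c,C$ may depend on the setting. The *exact regime* means setting (I), setting (III), or setting (II) with $T=\infty$.

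Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and let $P_U$ be the orthogonal projection on a subspace $U$. Put
$$\mathbb H=\{v\in L^2(f):\langle v,1\rangle=0\},\qquad z_G=\frac{f_G}f-1,\qquad a=\frac{e-\langle e,1\rangle}\sigma .$$
Then $\mathcal C_\Lambda=\{G\in\mathcal G:\|z_G\|\le\Lambda\langle a,z_G\rangle\}$. We extend the notation $f_\mu$ linearly to signed measures.

In (I) and (III), for $G\in\mathcal G$,
$$f(x)\ge\frac{c^{x+1}}{x!},\qquad f_G(x)\le\frac{h^x}{x!},\qquad \frac{f(x+1)}{f(x)}\le\frac h{x+1}.\tag{4}$$
By dominated convergence, $G\mapsto z_G$ is then a continuous map from $\mathcal G$ to $\mathbb H$. In (II), $f(x)=(1-q)q^x$ with $q=s/(1+s)$, and the proof of Lemma A.3 shows that $z_G\in\mathbb H$.

Put $L=\log m$, and let $J$ be the largest integer such that $mf(x)\ge L^4$ for all $x\le J$. Then $J\sim D_m$ in (I) and (III), while $J\sim L/\log(1+1/s)$ in (II). In every setting there is $q<1$ such that, for large $m$,
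$$f(J+1+j)\le q^jL^4/m\qquad(j\ge0).\tag{5}$$
Define
$$M=\min\{T,J\},\qquad D=\min\{T,D_m\},\qquad \tau=\sqrt{D/m}.$$
Thus $M\asymp D\to\infty$ and $D=O(L)$. Let $\Pi$ be multiplication by $I(x\le M)$, and let $\zeta=\Pi(\hat p/f-1)$. Since $\|\Pi v\|_\infty\le\sqrt m\,L^{-2}\|\Pi v\|$,
$$\|\Pi v\|=O_{\mathbb P}(\tau)\quad\Longrightarrow\quad\|\Pi v\|_\infty=o_{\mathbb P}(1).\tag{6}$$

Let $\Delta_G=u_G-u_{G^*}$. Conditioning on the training sample gives
$$\operatorname{Reg}(\mathcal C,G^*)=(n-1)\,\mathbb E\langle\Delta_{\hat G},1\rangle^2+\mathbb E\|\Delta_{\hat G}\|^2 .\tag{7}$$
Put $x_0=\kappa+1$ in (I) and (II), and $x_0=\lfloor h\rfloor$ in (III).

**Lemma A.1.** *For $G,G'\in\mathcal G$ and $T\ge x_0$,*
$$\|u_G-u_{G'}\|_\infty\le CH\big(f_G^{(T)},f_{G'}^{(T)}\big),\qquad |\langle\Delta_G,1\rangle-\langle e,z_G\rangle|\le CH^2\big(f_G^{(T)},f^{(T)}\big).$$

*Proof.* For $x\le x_0$ we have $|f_G(x)-f_{G'}(x)|\le2H(f_G^{(T)},f_{G'}^{(T)})$.

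In (I) and (II), $u_G(x)$ vanishes for $x>\kappa$ and is otherwise a ratio with denominator $f_G(x)\ge b_0$. This gives the first bound. Also,
$$\Delta_G(x)=u_{G^*}(x)\,\frac{z_G(x+1)-z_G(x)}{1+z_G(x)} .$$
Dropping the denominator changes this by $O(\max_{x\le x_0}z_G(x)^2)$. The remaining expression has $f$-mean $\langle e,z_G\rangle$.

In (III), for $x\ge1$, the probability $\mathbb P_G(X=x,\theta\ge x)$ equals $f(x)e(x)$ for every $G\in\mathcal G$. Hence $u_G(x)=I(x\ge1)-f(x)e(x)/f_G(x)$ and $\Delta_G=ez_G/(1+z_G)$. Since $f_G\ge f/2$ and $e$ vanishes above $x_0$, both bounds follow. ∎

### A.2 The sampling noise

For $d=\mathrm{KL}$ or $H^2$, write $d$ as the sum over cells of $\rho(p,\pi)=\pi\varphi(p/\pi)$, where $\varphi(t)=t\log t-t+1$ or $\varphi(t)=(\sqrt t-1)^2$. The function $\rho$ is convex in $\pi$, and
$$(\sqrt p-\sqrt\pi)^2\le\rho(p,\pi)\le(p-\pi)^2/\pi .$$
The *tail cells* are the cells of the $T$-coarsening other than $\{0\},\dots,\{M\}$. Sums over them are denoted by $\sum'$. Put $\mathcal T(G)=\sum'\rho(\hat p,f_G)$.

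**Lemma A.2.**

*(a) For deterministic $v$, $\mathbb E\langle\zeta,v\rangle^2\le\|v\|^2/m$. If $U\subset\operatorname{ran}\Pi$ is a deterministic subspace of dimension $k$, then $m\|P_U\zeta\|^2$ has mean in $[k-1,k]$ and variance at most $6k$.*

*(b) If a random $G$ satisfies $z_G\ge-1/2$ and $\|z_G-\Pi z_G\|=o_{\mathbb P}(\tau)$, then $\sum'(\hat p-f_G)^2/f_G=o_{\mathbb P}(\tau^2)$.*

*(c) For $d=\mathrm{KL}$ or $H^2$, $\mathbb E\,\mathcal T(G^*)=o(\tau^2)$.*

*Proof.* (a) The variable $\langle\zeta,v\rangle$ is the centered sample mean of $\Pi v$, which gives the first claim.

Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of $U$. Put $Y=(\phi_j(X))_{j\le k}$ and $\mu=\mathbb EY$. Bessel's inequality gives $|\mu|\le1$ and $|Y|^2\le I(X\le M)/f(X)\le m/L^4$. The covariance of $Y$ is $\Sigma=\mathrm{Id}-\mu\mu^\top$. Thus $m\|P_U\zeta\|^2$ has mean $k-|\mu|^2$ and variance at most
$$2\operatorname{tr}\Sigma^2+m^{-1}\mathbb E|Y-\mu|^4\le2k+4k/L^4 .$$

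(b) The sum is at most $4\Xi+4\|z_G-\Pi z_G\|^2$, where $\Xi=\sum'(\hat p-f)^2/f$. Each term of $\Xi$ has mean at most $1/m$. If $T\le J$, there is one term, and $1/m=o(\tau^2)$.

If $T>J$, then $\log L=o(D)$. By (5), there is $j_0=O(\log L)$ with $\mathbb P(X>J+j_0)\le1/(mL)$. With probability at least $1-1/L$, all cells contained in $\{x>J+j_0\}$ are empty, and then they contribute at most $1/(mL)$ to $\Xi$. The other tail cells contribute $O(\log L/m)$ in mean.

(c) It suffices to treat $\mathrm{KL}$. For a cell of probability $\pi$, Jensen's inequality under the size-biased law gives
$$\mathbb E\rho(\hat p,\pi)\le\pi\log\frac{\mathbb E\hat p^2}{\pi^2}\le\pi\log\Big(1+\frac1{m\pi}\Big)\le\frac{\min\{1,\sqrt{m\pi}\}}m .$$
The sum over tail cells is at most $1/m$ if $T\le J$. Otherwise it is $O(\log L/m)$, by (5). ∎

### A.3 The effective dimension

Call a sequence of finite-dimensional subspaces $V\subset\mathbb H$ *attainable* if it has the following properties.

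- **(V1)** For large $m$, every $v\in V$ with $\|v\|\le L/\sqrt m$ equals $z_G$ for some $G\in\mathcal G$ with $|dG/dG^*-1|\le1/L$.
- **(V2)** $\sup\{\|v-\Pi v\|:v\in V,\ \|v\|=1\}\to0$.
- **(V3)** $\operatorname{dist}(v,V)\to0$ for every fixed $v\in\mathbb H$.

**Lemma A.3.**

*(a) In the exact regime there are attainable subspaces $V$ with $\dim V\sim D$. There are also subspaces $U\subset\operatorname{ran}\Pi$ with $\dim U\le(1+o(1))D$ and, for large $m$,*
$$\sup_{G\in\mathcal G}\operatorname{dist}(\Pi z_G,U)\le m^{-1/2}.$$

*(b) For each $\eta\in(0,1)$ there is $s_0>0$ such that, in (II) with $s\le s_0$ and any $T\to\infty$, there are attainable subspaces with $\liminf\dim V/(M+1)\ge1-\eta^2$.*

*Proof.* Fix $\gamma\in(0,1)$. Let $\mathbb H_k$ be the $k$-dimensional space of elements of $\mathbb H$ supported on $\{0,\dots,k\}$. The union of these spaces is dense in $\mathbb H$.

*Compact support.* Take $U=\operatorname{ran}\Pi$, of dimension $M+1\sim D$. Put $N=\lfloor D_m\rfloor$, $k=\min\{T,\lfloor\gamma N\rfloor\}$ and $\Theta_0=[0,\min\{h,1\}]$. For large $m$ we have $k\le M$, and
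$$C^N=m^{o(1)},\qquad N!=m^{1+o(1)},\qquad k!\le m^{\gamma+o(1)}.$$

For $v\in\mathbb H_k$, let $p_v$ be the polynomial of degree at most $N$ with
$$\int_{\Theta_0}p_v(\theta)\theta^x\,d\theta=x!f(x)v(x),\qquad0\le x\le N .$$
By (4), the right sides are bounded in absolute value by $C^N\sqrt{k!}\,\|v\|$. The absolute values of the coefficients of the $j$th orthonormal Legendre polynomial on $\Theta_0$ sum to at most $C^{j+1}$. Expanding $p_v$ in these polynomials gives
$$\sup_{\Theta_0}|p_v|\le C^N\sqrt{k!}\,\|v\|\le m^{\gamma/2+o(1)}\|v\| .$$

Let $\mu_v$ have density $e^\theta p_v(\theta)$ on $\Theta_0$. Then $f_{\mu_v}(x)=f(x)v(x)$ for $x\le N$, and $|f_{\mu_v}(x)|\le\sup_{\Theta_0}|p_v|/x!$ for $x>N$. By (4),
$$\|f_{\mu_v}/f-v\|^2\le\sup_{\Theta_0}|p_v|^2\sum_{x>N}\frac{C^x}{x!}\le m^{\gamma-1+o(1)}\|v\|^2 .$$
In particular, the total mass $\mu_v(\Theta_0)=\langle f_{\mu_v}/f-v,1\rangle$ is $o(1)\|v\|$.

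Put $\mu_v'=\mu_v-\mu_v(\Theta_0)\mathrm{Unif}(\Theta_0)$ and $\Phi v=f_{\mu'_v}/f$. The map $\Phi:\mathbb H_k\to\mathbb H$ is linear. Since $G^*$ dominates a multiple of Lebesgue measure on $\Theta_0$, uniformly in $v$,
$$\|\Phi v-v\|=o(1)\|v\|,\qquad|d\mu_v'/dG^*|\le m^{\gamma/2+o(1)}\|v\| .$$
Hence $V=\Phi\mathbb H_k$ has dimension $k$ and satisfies (V2) and (V3). Property (V1) holds with $G=G^*+\mu'_v$. This $G$ belongs to $\mathcal G$ by the strict inequality for $b_0$ in (I), and because $\Theta_0=[0,1]$ in (III). Letting $\gamma\uparrow1$ slowly enough gives $\dim V\sim D$.

*An orthonormal basis for the exponential prior.* Put
$$R=\sqrt{1+1/s},\qquad r=R-\sqrt{R^2-1}=e^{-\operatorname{arsinh}(s^{-1/2})},\qquad B(\omega)=\frac{r-\omega}{1-r\omega}.$$
Then $q=R^{-2}$, $r+1/r=2R$ and $r^{-D_m}=\sqrt m$. Set $F_v(\omega)=\sum_xf(x)v(x)R^x\omega^x$. The map $v\mapsto(1-q)^{-1/2}F_v$ is an isometry from $L^2(f)$ onto the Hardy space of the unit disc with real coefficients.

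On that space, $F\mapsto\sqrt{1-r^2}\,F(B(\omega))/(1-r\omega)$ is a unitary involution, by a change of variables on the circle. Consequently $L^2(f)$ has an orthonormal basis $(v_j)_{j\ge0}$ with
$$F_{v_j}(\omega)=c'\frac{(r-\omega)^j}{(1-r\omega)^{j+1}},\qquad\sum_j\langle v,v_j\rangle b^j=c''\,\frac{F_v(B(b))}{1-rb},\tag{8}$$
where $c',c''>0$ depend only on $s$. Note that $v_0>0$. Let $\mathbb V_N=\operatorname{span}(v_0,\dots,v_N)$.

*The space $U$.* For $G\in\mathsf{SubE}(s)$,
$$F_{f_G/f}(\omega)=\int e^{(R\omega-1)\theta}G(d\theta).$$
This function is analytic on the half-plane $\operatorname{Re}\omega<R$ and bounded on its compact subsets, uniformly in $G$. The half-plane contains the closed unit disc, so $z_G\in\mathbb H$.

The map $B$ sends the disc $|b|<1/r$ onto this half-plane. Cauchy's estimate in (8), on the circle $|b|=r^{-\gamma}$, gives $|\langle z_G,v_j\rangle|\le C_\gamma r^{\gamma j}$. With $N'=\lceil D_m/\gamma^2\rceil$ we obtain
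$$\operatorname{dist}(z_G,\mathbb V_{N'})\le C_\gamma m^{-1/(2\gamma)}.$$
Take $U=\Pi\mathbb V_{N'}$.

*The space $V$.* The Laguerre polynomials satisfy $|e^{-t/2}\mathcal L_j(t)|\le1$ for $t\ge0$ (Szegő, 1975, (7.21.3)), and
$$\int_0^\infty e^{-p\theta}\mathcal L_j(\lambda\theta)\,d\theta=\frac{(p-\lambda)^j}{p^{j+1}}\qquad(\operatorname{Re}p>0).$$
Take $\lambda=R(1/r-r)$ and $d\mu_j=e^{-\lambda\theta/2}\mathcal L_j(\lambda\theta)\,dG^*$. The formula with $p=R(1/r-\omega)$ gives
$$F_{f_{\mu_j}/f}(\omega)=\frac{r^{j+1}}{sR}\,\frac{(r-\omega)^j}{(1-r\omega)^{j+1}} .$$
Thus $f_{\mu_j}/f$ is a fixed multiple of $r^jv_j$.

Let $N=\lfloor\gamma D_m\rfloor$ and $V=\mathbb V_N\cap\mathbb H$. Every $v\in V$ equals $f_\mu/f$ for a signed measure $\mu$ of total mass zero with
$$\|v\|_\infty\le\|d\mu/dG^*\|_\infty\le Cr^{-N}\|v\|\le Cm^{\gamma/2}\|v\| .$$
Any distribution bounded by $2G^*$ lies in $\mathsf{SubE}(s)$, so (V1) holds. If $T=\infty$, then (5) gives $\|v-\Pi v\|^2\le Cm^{\gamma-1}L^4\|v\|^2$, which is (V2).

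For $v\in\mathbb H$, define
$$\Phi v=P_{\mathbb V_N}v-\frac{\langle P_{\mathbb V_N}v,1\rangle}{\langle v_0,1\rangle}\,v_0\in V .$$
Then $\|\Phi v-v\|\le C\operatorname{dist}(v,\mathbb V_N)$, which gives (V3). Letting $\gamma\uparrow1$ slowly completes (a).

*Part (b).* Fix $\gamma<1$ with $\gamma^3\ge1-\eta^2$. We have $R<1/r<2R$, and $R\to\infty$ as $s\to0$. So for small $s$,
$$6r^{1-\gamma}<1,\qquad\lim_m D_m/J=\log R/\log(1/r)\in[\gamma,1).$$
Keep $N$ and $\Phi$ from the previous step, and let $k=\min\{T,\lfloor\gamma N\rfloor\}$. Then $k\le M$ for large $m$, and $\liminf k/(M+1)\ge\gamma^3$.

For $v\in\mathbb H_k$ we have $|F_v(\omega)|\le\sqrt{k+1}\max\{1,|\omega|\}^k\|v\|$. On the circle $|b|=1/(2r)$ we have $|1-rb|\ge1/2$ and $|B(b)|\le3/r$. Cauchy's estimate in (8) gives
$$|\langle v,v_j\rangle|\le C\sqrt{k+1}\,(3/r)^k(2r)^j\|v\| .$$
Therefore $\|\Phi v-v\|\le C\sqrt N(6r^{1-\gamma})^N\|v\|=o(1)\|v\|$. The space $\Phi\mathbb H_k$ has dimension $k$ and satisfies (V2) and (V3). It inherits (V1) from $\mathbb V_N\cap\mathbb H$. ∎

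### A.4 The estimate as an approximate projection

In this subsection $d$ is $\mathrm{KL}$ or $H^2$, and we are in the exact regime. Put $y=\Pi z_{\hat G}$ and $\mathcal H=H(f^{(T)}_{\hat G},f^{(T)})$.

A *competitor* is a random $z'\in\mathbb H$ such that $\|z'\|=O_{\mathbb P}(\tau)$, $\|z'-\Pi z'\|=o_{\mathbb P}(\tau)$ and, with probability tending to one, $z'=z_{G'}\ge-1/2$ for some $G'\in\mathcal C$.

**Lemma A.4.** *Let $\mathcal C\ni G^*$ be feasible. It may vary along the sequence.*

*(a) The variables $\mathcal H^2/\tau^2$ are uniformly integrable, $\|y\|=O_{\mathbb P}(\tau)$, and*
$$\langle\Delta_{\hat G},1\rangle=\sigma\langle a,y\rangle+o_{\mathbb P}(\tau).$$

*(b) Every competitor satisfies $\langle\zeta-y,z'-y\rangle\le o_{\mathbb P}(\tau^2)$.*

*(c) With $U$ from Lemma A.3, $\langle\zeta,y\rangle=\langle P_U\zeta,y\rangle+o_{\mathbb P}(\tau^2)$ and $\|P_U\zeta\|\le\tau+o_{\mathbb P}(\tau)$.*

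*Proof.* Write the criterion as $\mathcal B(G)+\mathcal T(G)$, where $\mathcal B$ is the sum over $x\le M$.

(a) The triangle inequality, $H^2\le d$ and the minimality of $\hat G$ give
$$\mathcal H^2\le4\mathcal B(G^*)+4\mathcal T(G^*)\le4\|\zeta\|^2+4\mathcal T(G^*).$$
By Lemma A.2, $\|\zeta\|^2/\tau^2$ is bounded in $L^2$ and $\mathcal T(G^*)/\tau^2\to0$ in $L^1$. This proves uniform integrability.

Since $\|\sqrt{1+y}-1\|\le\mathcal H$, (6) gives $\|y\|_\infty=o_{\mathbb P}(1)$. Hence $\|y\|=O_{\mathbb P}(\tau)$.

Let $\pi$ and $\hat\pi$ be the masses of $\{x>M\}$ under $f$ and $f_{\hat G}$. Then $\pi\to0$ and
$$|\langle1,y\rangle|=|\hat\pi-\pi|\le\mathcal H(\mathcal H+2\sqrt\pi)=o_{\mathbb P}(\tau).$$
For large $m$, $\langle e,z_{\hat G}\rangle=\langle e,y\rangle=\sigma\langle a,y\rangle+o_{\mathbb P}(\tau)$. Now apply Lemma A.1.

(b) Whenever $\|\Pi z_G\|=O_{\mathbb P}(\tau)$, (6) and Taylor's formula give
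$$\mathcal B(G)=\tfrac12\varphi''(1)\|\zeta-\Pi z_G\|^2+o_{\mathbb P}(\tau^2).$$
Fix $t\in(0,1)$ and let $G_t=(1-t)\hat G+tG'\in\mathcal C$. The function $\mathcal T$ is nonnegative and convex, so Lemma A.2(b) gives $\mathcal T(G_t)\le\mathcal T(\hat G)+o_{\mathbb P}(\tau^2)$. By minimality, $\mathcal B(\hat G)\le\mathcal B(G_t)+o_{\mathbb P}(\tau^2)$. Expanding the squares,
$$2\langle\zeta-y,\Pi z'-y\rangle\le t\|\Pi z'-y\|^2+o_{\mathbb P}(\tau^2).$$
The claim follows because $t$ is arbitrary, $\|\Pi z'-y\|=O_{\mathbb P}(\tau)$ and $\zeta-y\in\operatorname{ran}\Pi$.

(c) We have $|\langle\zeta,y-P_Uy\rangle|\le\|\zeta\|m^{-1/2}=o_{\mathbb P}(\tau^2)$. The norm bound follows from Lemma A.2(a). ∎

By Lemma A.1, $\langle\Delta_{\hat G},1\rangle^2\le\|\Delta_{\hat G}\|^2\le C\mathcal H^2$. Thus (7) and Lemma A.4(a) yield, for a constant $\beta$ and $n\to\infty$,
$$\begin{aligned}|\langle a,y\rangle|\le\beta\tau+o_{\mathbb P}(\tau)\ &\Longrightarrow\ \operatorname{Reg}(\mathcal C,G^*)\le(\beta^2\sigma^2+o(1))\,n\tau^2,\\ \langle a,y\rangle=\beta\tau+o_{\mathbb P}(\tau)\ &\Longrightarrow\ \operatorname{Reg}(\mathcal C,G^*)=(\beta^2\sigma^2+o(1))\,n\tau^2.\end{aligned}\tag{9}$$

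For the next lemma, fix a finite-dimensional subspace $W\subset\mathbb H$ and a unit vector $a'\in\mathbb H$ orthogonal to $W$. Put $W'=W\oplus\mathbb Ra'$ and $Q=\mathrm{Id}-P_{W'}$. For $\delta\in(0,1)$, define
$$K=\{z\in\mathbb H:\|Qz\|\le\langle a',z\rangle\},$$
$$\mathcal N_\delta=\{G\in\mathcal G:(1-\delta)G^*\le G\le(1+\delta)G^*,\ z_G\in K\cap W^\perp\}.$$

**Lemma A.5.** *Suppose that a feasible class $\mathcal C$ contains $\mathcal N_\delta$, and that $z_G\in K$ for all $G\in\mathcal C$. Then, for every $v\in W'$,*
$$\langle v,y\rangle=\tfrac12\tau\langle v,a'\rangle+o_{\mathbb P}(\tau).$$

*Proof.* Put $\Gamma(w)=2\langle\zeta,w\rangle-\|w\|^2$.

*An upper bound for $\Gamma(y)$.* Write $z_{\hat G}=z_1+z_2$ with $z_2=Qz_{\hat G}$. Membership in $K$ gives $\|z_2\|\le\|z_1\|$. Since $W'$ is fixed and finite-dimensional,
$$\epsilon:=\sup\{\|w-\Pi w\|:w\in W',\ \|w\|=1\}\to0.$$
Moreover, $|\langle\Pi z_1,\Pi z_2\rangle|=|\langle z_1-\Pi z_1,z_2\rangle|\le\epsilon\|z_1\|^2$. Hence
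$$\|y\|^2\ge(1-3\epsilon)\|z_1\|^2+\|\Pi z_2\|^2 .$$
It follows that $\|z_1\|=O_{\mathbb P}(\tau)$ and $\|y\|^2\ge2\|\Pi z_2\|^2-o_{\mathbb P}(\tau^2)$.

Applying Lemma A.2(a) to a basis of $W'$ gives $\langle P_U\zeta,z_1\rangle=O_{\mathbb P}(\tau/\sqrt m)$. By Lemma A.4(c),
$$\Gamma(y)\le2\tau\|\Pi z_2\|-2\|\Pi z_2\|^2+o_{\mathbb P}(\tau^2)\le\tau^2/2+o_{\mathbb P}(\tau^2).\tag{10}$$

*A competitor attaining the bound.* Take $V$ from Lemma A.3(a). There are deterministic $a_m\in V\cap W^\perp$ with $a_m\to a'$. Indeed, by (V3) we may approximate both $a'$ and an orthonormal basis of $W$ by elements of $V$. The matrix of inner products between this basis and its approximants tends to the identity. Subtracting a combination of those approximants, with coefficients tending to zero, therefore makes the approximant of $a'$ orthogonal to $W$.

The space $V'=V\cap(W')^\perp$ has dimension $(1+o(1))D$. Let $\nu$ maximize $\langle\zeta,\nu\rangle$ over its unit sphere. By (V2) and Lemma A.2(a),
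$$\langle\zeta,\nu\rangle=(1+o(1))\|P_{\Pi V'}\zeta\|=\tau+o_{\mathbb P}(\tau).$$
Put $\beta_m=\langle a',a_m\rangle-\|Qa_m\|$, which tends to $1$, and let
$$z'=\tfrac12\tau(a_m+\beta_m\nu).$$
For large $m$, $z'\in V\cap K\cap W^\perp$. By (V1), $z'=z_{G'}$ for some $G'\in\mathcal N_\delta$, with $|z'|\le1/L$. By (V2), $z'$ is a competitor.

Both $\langle\zeta,z'\rangle$ and $\|\Pi z'\|^2$ equal $\tau^2/2+o_{\mathbb P}(\tau^2)$, and hence so does $\Gamma(\Pi z')$. By (10) and Lemma A.4(b),
$$\|y-\Pi z'\|^2=\Gamma(y)-\Gamma(\Pi z')+2\langle\zeta-y,\Pi z'-y\rangle\le o_{\mathbb P}(\tau^2).$$
Thus $\|y-z'\|=o_{\mathbb P}(\tau)$. The claim follows because $\nu\perp W'$ and $a_m\to a'$. ∎

## Appendix B. Proofs of Section 3

The arguments in B.1 and B.2 apply without change to setting (III).

### B.1 Proof of Theorem 3.1

(a) By Lemma A.1,
$$\operatorname{Reg}(\mathcal C,G)\le n\,\mathbb E_G\|u_{\hat G}-u_G\|^2_\infty\le Cn\,\mathbb E_GH^2\big(f^{(T)}_{\hat G},f^{(T)}_G\big).$$
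Now use (2).

(b) Put $\eta=\frac18\min\{1,\sqrt{c_1/c_2}\}$, $\Lambda=3/\eta$ and $\tau_1^2=(M+1)/m\asymp\tau^2$. Take $s_0$ from Lemma A.3(b). Along any sequence $m,T\to\infty$, Lemma A.3 provides attainable subspaces with $\liminf\dim V/(M+1)\ge1-\eta^2$.

Let $v\in V$ satisfy $\Pi v=P_{\Pi V}\zeta$. By (V2) and Lemma A.2(a),
$$\|v\|\le\tau_1+o_{\mathbb P}(\tau),\qquad\|\zeta-\Pi v\|\le\eta\tau_1+o_{\mathbb P}(\tau),\qquad\langle a,v\rangle=o_{\mathbb P}(\tau).$$
Put $z'=v+\eta\tau_1P_Va$. Then $\|z'\|\le2\tau_1+o_{\mathbb P}(\tau)$, while (V3) gives $\Lambda\langle a,z'\rangle=3\tau_1+o_{\mathbb P}(\tau)$. By (V1), with probability tending to one, $z'=z_{G'}$ for some $G'\in\mathcal C_\Lambda$, and $|z'|\le1/L$. Lemma A.2(b) then yields
$$\chi^2\big(\hat p^{(T)}\|f_{G'}^{(T)}\big)\le(1+o(1))\|\zeta-\Pi z'\|^2+o_{\mathbb P}(\tau^2)\le4\eta^2\tau_1^2+o_{\mathbb P}(\tau^2).$$
By (1) and the minimality of $\hat G$,
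$$H\big(\hat p^{(T)},f^{(T)}_{\hat G}\big)\le\tau_1/4+o_{\mathbb P}(\tau).$$

On the other hand, Lemma A.2 and (6) show that $H(\hat p^{(T)},f^{(T)})=O_{\mathbb P}(\tau)$ and
$$H\big(\hat p^{(T)},f^{(T)}\big)\ge\|\sqrt{1+\zeta}-1\|=\tau_1/2+o_{\mathbb P}(\tau).$$
By the triangle inequality, $\mathcal H=H(f^{(T)}_{\hat G},f^{(T)})$ is $O_{\mathbb P}(\tau)$ and at least $\tau_1/4-o_{\mathbb P}(\tau)$.

We have $\|z_{\hat G}\|\ge\mathcal H$ and $\hat G\in\mathcal C_\Lambda$. Therefore Lemma A.1 gives
$$\langle\Delta_{\hat G},1\rangle\ge\frac\sigma\Lambda\|z_{\hat G}\|-C\mathcal H^2\ge\frac{\sigma\tau_1}{4\Lambda}-o_{\mathbb P}(\tau).$$
By (7), $\operatorname{Reg}(\mathcal C_\Lambda,G^*)/n\ge\mathbb E\langle\Delta_{\hat G},1\rangle^2$, and the right side does not depend on $n$. Its ratio to $\tau_1^2$ has lower limit at least $\sigma^2/(16\Lambda^2)$ along every sequence $m,T\to\infty$. This proves (b). ∎

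### B.2 Proof of Theorem 3.2

*Upper bound.* Take any sequence of feasible classes containing $G^*$. Parts (b) and (c) of Lemma A.4, with $z'=0$, give $\|y\|^2\le\langle P_U\zeta,y\rangle+o_{\mathbb P}(\tau^2)$. Completing the square,
$$\|y-\tfrac12P_U\zeta\|\le\tau/2+o_{\mathbb P}(\tau).$$
Since $\langle a,P_U\zeta\rangle=O_{\mathbb P}(m^{-1/2})$, we obtain $|\langle a,y\rangle|\le\tau/2+o_{\mathbb P}(\tau)$. By (9), the regret is at most $(\sigma^2/4+o(1))n\tau^2$. The sequence of classes was arbitrary, so the same bound holds for the supremum.

*Attainment.* For $W=\{0\}$ and $a'=a$, the cone is $K=\{z\in\mathbb H:\|z\|\le\sqrt2\langle a,z\rangle\}$. Lemma A.5 therefore applies to $\mathcal C_{\sqrt2}$ and gives $\langle a,y\rangle=\tau/2+o_{\mathbb P}(\tau)$. The asymptotic value of the regret follows from (9).

Given the training sample, $\hat S_n(\hat G)-\hat S_n(G^*)$ has mean $n\langle\Delta_{\hat G},1\rangle=n\tau(\sigma/2+o_{\mathbb P}(1))$. Its conditional variance is at most $n\|\Delta_{\hat G}\|^2=O_{\mathbb P}(n\tau^2)$. Chebyshev's inequality gives the convergence in probability. ∎

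### B.3 Proof of Theorem 3.3

*Semicontinuity.* Let $\Omega_n$ be the event that each of $0,\dots,\kappa+1$ occurs in the training sample. Let $\underline{\operatorname{Reg}}_n\le\operatorname{Reg}_n$ be the regret with the expectation restricted to $\Omega_n$. Since $\kappa\ge1$, the point mass at zero is not in $\mathcal G$, so every $f_G$ is strictly positive. For fixed $G$, the two regrets thus differ by at most $Cn\,\mathbb P_G(\Omega_n^c)\to0$.

Fix a training sample in $\Omega_n$. The criterion is continuous on $\mathcal G$, and it is a strictly convex function of the values of $f_G$ at the observed counts. These fitted values, and with them $u_{\hat G}$, are therefore uniquely determined by $\mathcal C$.

Suppose that $\mathcal C_i\to\mathcal C$. Every member of $\mathcal C$ is a limit of members of $\mathcal C_i$, so every limit point of minimizers over $\mathcal C_i$ is a minimizer over $\mathcal C$. Hence $u_{\hat G}$ depends continuously on $\mathcal C$. Summing over training samples shows that $\underline{\operatorname{Reg}}_n(\mathcal C,G)$ is a countable sum of nonnegative continuous functions of $(\mathcal C,G)$. It is therefore lower semicontinuous.

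Consequently, for $j\ge5$, the set
$$\mathfrak O_j=\Big\{\mathcal C:\ \underline{\operatorname{Reg}}_n(\mathcal C,G)>\big(\tfrac14-\tfrac1j\big)\sigma^2(G)D_n\ \text{ for some }n\ge j\text{ and }G\in\mathcal C\Big\}$$
is open. It remains to prove that it is dense.

*Density.* Any feasible class can be approximated by the convex hull $\mathcal C^0$ of finitely many priors $(1-\epsilon)G_i+\epsilon\,\mathrm{Unif}[0,h]$, with $G_i\in\mathcal G$. Every member of $\mathcal C^0$ qualifies as the prior $G^*$ of setting (I).

The vectors $\mathbf f=(f_G(0),\dots,f_G(\kappa+1))$, for $G\in\mathcal C^0$, form a compact convex subset of $\mathbb R^{\kappa+2}$. On this set, $e_G$ is a continuous function $\mathbf e(\mathbf f)$. By Brouwer's theorem, the map $\mathbf f\mapsto\operatorname{Proj}(\mathbf f-\mathbf e(\mathbf f))$ has a fixed point, where $\operatorname{Proj}$ is the Euclidean projection on the set. A corresponding prior $G^*\in\mathcal C^0$ satisfies
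$$\sum_xe_{G^*}(x)\big(f_G(x)-f_{G^*}(x)\big)\ge0\qquad\text{for all }G\in\mathcal C^0.\tag{11}$$

Work in setting (I) with this $G^*$. Let $W'$ be the span of $a$ and $\{z_G:G\in\mathcal C^0\}$, and take $a'=a$ and $W=W'\cap a^\perp$. For $G\in\mathcal C^0$ we have $Qz_G=0$, so (11) gives $z_G\in K$.

The set $\mathcal N_\delta$ is convex and compact, because $G\mapsto z_G$ is affine and continuous. Hence $\mathcal C=\operatorname{conv}(\mathcal C^0\cup\mathcal N_\delta)$ is feasible. It lies within Hausdorff distance $h\delta$ of $\mathcal C^0$, and it satisfies the hypotheses of Lemma A.5 since $K$ is convex. By (9),
$$\operatorname{Reg}_n(\mathcal C,G^*)\sim\tfrac14\sigma^2(G^*)D_n .$$
Thus $\mathcal C$ belongs to every $\mathfrak O_j$. The residual set $\bigcap_j\mathfrak O_j$ has the required property. ∎

### B.4 Proof of Theorem 3.4

(a) Fix $\epsilon>0$, and choose $G\in\mathcal C$ and $t>0$ such that $v=tz_G$ satisfies $\|v+a\|\le\epsilon$. Then $z'=\tau v/\epsilon$ is a competitor, realized by the prior $G^*+(t\tau/\epsilon)(G-G^*)$. By Lemma A.4(b),
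$$\frac\tau\epsilon\langle\zeta-y,v\rangle\le\langle\zeta-y,y\rangle+o_{\mathbb P}(\tau^2)\le\tfrac14\|\zeta\|^2+o_{\mathbb P}(\tau^2).$$
Here $\|\zeta\|=\tau+o_{\mathbb P}(\tau)$ and $\langle\zeta,v\rangle=o_{\mathbb P}(\tau)$. Therefore
$$\langle a,y\rangle\le\epsilon\|y\|+\epsilon\tau/4+o_{\mathbb P}(\tau).$$
Approximating $a$ instead of $-a$ gives the same bound for $-\langle a,y\rangle$. Since $\epsilon$ is arbitrary and $\|y\|=O_{\mathbb P}(\tau)$, we get $\langle a,y\rangle=o_{\mathbb P}(\tau)$. Apply (9).

(b) We first show that saturated classes are residual. For $v$ in a countable dense subset of $\mathbb H$ and $j\ge1$, consider the classes in $\mathfrak K^*$ containing some $G$ with $\|tz_G-v\|<1/j$ for some $t>0$. This set is open by the continuity of $G\mapsto z_G$.

It is also dense. By (V1) and (V3), such a $G$ exists in $\mathcal G$. We can adjoin $G^*+\epsilon(G-G^*)$ to any class, with $\epsilon$ small, and take the convex hull. Every class in the intersection of these countably many sets is saturated.

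Next, by the semicontinuity established in B.3, the sets
$$\{\mathcal C\in\mathfrak K^*:\ \underline{\operatorname{Reg}}_n(\mathcal C,G^*)>j\eta_nD_n\ \text{ for some }n\ge j\},\qquad j\ge5,\tag{12}$$
are open. To prove that they are dense, approximate a given class by a polytope $\mathcal C^0\ni G^*$, and let $W=\operatorname{span}\{z_G:G\in\mathcal C^0\}$.

We claim that $a\notin W$. Otherwise, some finite signed measure $\mu$ on $[0,h]$ would satisfy
$$\sum_xf(x)e(x)w^x=\int e^{(w-1)\theta}\mu(d\theta)\qquad(w\in\mathbb R).$$
The right side is bounded as $w\to-\infty$, whereas the left side is a polynomial of degree $\kappa+1$. This is a contradiction.

Take $a'=(a-P_Wa)/\|a-P_Wa\|$. Then $a\in W'$, $\langle a,a'\rangle>0$ and $W\subset K$. The class $\mathcal C=\operatorname{conv}(\mathcal C^0\cup\mathcal N_\delta)$ is within $h\delta$ of $\mathcal C^0$ and satisfies the hypotheses of Lemma A.5. By (9),
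$$\operatorname{Reg}_n(\mathcal C,G^*)\sim\tfrac14\sigma^2\langle a,a'\rangle^2D_n .$$
Since $\eta_n\to0$, this class belongs to every set (12). Intersecting the sets (12) with the saturated classes gives the required residual set. ∎

## Appendix C. Proof of Theorem 4.1

For $\delta\in(0,1]$, let $\phi_\delta(t)=\min\{1,\max\{0,(t+\delta)/(2\delta)\}\}$ and
$$A_{x,\delta}(G)=\int e^{-\theta}\theta^x\phi_\delta(x-\theta)\,G(d\theta).$$
The stability conditions of FFJ require the following, uniformly over the class and over $\delta$.

- Assumption 5.1: $G([x-\delta,x+\delta])\le C\delta$ for integers $0\le x\le\lfloor h\rfloor$.
- Assumption 5.2: for each integer $1\le x\le\lfloor h\rfloor$ there are coefficients $\alpha(t)$ with
$$\Big|A_{x,\delta}(G)-\sum_t\alpha(t)f_G(t)\Big|\le C\delta,\qquad\sum_t\alpha(t)^2\big(f_{G_1}(t)+f_{G_2}(t)\big)\le C\big(A_{x,\delta}(G_1)+A_{x,\delta}(G_2)\big).$$
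- Assumption 5.3: the same two inequalities hold with $T$-coarsened mass functions.

The first condition holds because all densities are at most $3/(2h)$. For the others, take $\alpha(t)=x!\,\{I(t=x)-f(x)e(x)\}$. As in the proof of Lemma A.1,
$$\sum_t\alpha(t)f_G(t)=x!\,\mathbb P_G(X=x,\theta<x)=\int_{[0,x)}e^{-\theta}\theta^xG(d\theta).$$
By the first condition, this differs from $A_{x,\delta}(G)$ by at most $C\delta$. The second inequality follows from $|\alpha|\le x!$ and
$$A_{x,\delta}(G)\ge\frac1{4h}\int_0^1e^{-\theta}\theta^xd\theta>0 .$$
Since $\alpha(t)$ is constant for $t>\lfloor h\rfloor$, the same coefficients serve for every $T\ge\lfloor h\rfloor$.

We have $\mathbb E_Ge_G(X)=\langle e,1\rangle$ for all $G\in\mathcal G$. The estimate $\sum_iI(X_i\ge1)-n\langle e,1\rangle$ therefore has regret $\sigma^2(G)$, which is at most $1/4$ because $0\le e_G\le1$. The remaining assertions were proved in B.1 and B.2. ∎

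## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 224–294.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 113–150.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2340–2381.

Favaro, S., Fortini, S. and Jana, S. (2026). Poisson empirical Bayes estimation of sums of random variables via minimum-distance methods. arXiv:2610.07190.

Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* 25, 917–928.

Jana, S., Polyanskiy, Y. and Wu, Y. (2025). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.

Klee, V. (1959). Some new results on smoothness and rotundity in normed linear spaces. *Math. Ann.* 139, 51–63.

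Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* 12, 1388–1399.

Lee, C.-I. C. (1988). The quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* 16, 751–758.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1988). The u,v method of estimation. In *Statistical Decision Theory and Related Topics IV*, Vol. 1. Springer.

Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33, 2066–2108.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 994–1024.

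Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2022–2041.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
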